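# Sharp limits on improving the optimally combined incentive when the speed of evolution is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Institutions promote cooperation by rewarding cooperators and fining defectors. For the replicator model of the prisoner's dilemma with quadratic implementation cost, Wang, Cao and Chen found the cheapest protocol that mixes the two in a fixed proportion. Their protocol does not depend on the speed of evolution, which is set by the network and the strength of selection. We determine how much can be saved by letting both the intensity and the proportion vary in time, when the speed is known only within a factor $\rho$ and cooperators must grow from a minority to a majority. If the best fixed proportion is a proper mixture, the largest guaranteed relative saving is $(K+o(1))/\ln^2\rho$ as $\rho\to\infty$, with $K$ explicit. The constant becomes $K/4$ on the boundary of this regime, and beyond the boundary the saving is of order $\rho^{-|\lambda|}$, where $\lambda$ solves a scalar equation. No other schedule is as cheap as the fixed protocol at all positive speeds. For every $\rho$ we construct a staircase schedule that is optimal up to a universal additive constant in normalized cost. In the mixed regime, a fixed number $m$ of surveys with small worst-case error multiplies the asymptotic saving of deterministic protocols by exactly $(m+1)^2$.

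## I. Introduction

Cooperation is costly to those who practise it, so it often depends on an institution that rewards cooperators or fines defectors. The institution has costs of its own, and a growing literature asks how cheaply it can bring a population to a prescribed level of cooperation.

Wang *et al.* treated reward and punishment separately as optimal control problems, in well-mixed [1] and structured [2] populations. Wang, Cao and Chen [3] then applied both at once, with a fixed share $p$ of the incentive given as reward. They proved that the optimal intensity is twice the cost of cooperation, and they found the best share $p^*$. Their protocol is the same on complete graphs and on regular networks of every degree above two. Later work covers payoff-observation errors, again with a fixed share [4], and node-wise control on multilayer networks [5].

In [3] the constancy of $p$ is an assumption. Chen *et al.* showed that an institution that watches the population should reward while cooperators are rare and punish afterwards [6], and Duong *et al.* optimized such a rule in finite populations [7]. In the model of [3], this rule has bounded cost as the initial and final states approach full defection and full cooperation, whereas the cost of every fixed share diverges. To time the switch, however, the institution must observe the state or know how fast it evolves. The protocol of [3] needs neither. Can it be improved without giving up this advantage? If the speed is partly known, how much is that knowledge worth?

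In this paper we answer both questions for the model of [3], with known cost of cooperation and known initial and target states. To our knowledge, no earlier work bounds the cost of general time-dependent combinations under an uncertain speed. Our contributions are as follows.

- We prove that a schedule which is at least as cheap as the protocol of [3] at every positive speed must coincide with it (Theorem 1).
- For a speed known within a factor $\rho$, we find the rate at which the largest guaranteed saving tends to zero. There are three laws, separated by the same conditions that separate mixed from pure incentives in [3] (Theorem 2).
- For every $\rho$, we determine the minimax normalized cost within $4\ln2$ and give an explicit schedule (Theorem 3).
- In the mixed regime, we find the asymptotic value of finitely many inexact surveys (Theorem 4). For constant intensity, we also prove the $\ln^{-2}\rho$ law for the exact stochastic dynamics on finite regular networks (Theorem 5).

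Our approach treats the logarithm of elapsed time as an observation of the unknown logarithmic time scale. This lets us borrow two ideas from statistical decision theory. One is the method of Blyth [8] and Stein [9] for proving admissibility. The other is the squared-cosine prior, with its tangent-shaped correction, from the work of Levit [10] and Bickel [11] on a bounded normal mean. We prove all the estimates needed here directly.

Section II formulates the problem. Section III proves that the fixed protocol cannot be dominated, and Section IV quantifies the possible savings. Section V gives numerical values and Section VI concludes. The longer proofs are in the Appendix.

## II. Problem formulation

### A. Evolutionary dynamics with the combined incentive

In each interaction a cooperator pays $c>0$ to give its partner $b>c$. The institution gives each cooperator $pu$ and fines each defector $(1-p)u$ per interaction. Here $u\ge0$ is the intensity and $p\in[0,1]$ is the rewarding preference. As in [3], the proportion $x$ of cooperators obeys

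$$\dot x=\kappa\,x(1-x)(u-c),\qquad x(0)=x_0. \tag{1}$$

On complete graphs $\kappa=1$. On regular networks of degree $k>2$ with selection strength $\omega$, the pair approximation under weak selection gives $\kappa=\omega k(k-2)/(2(k-1))$. Changing the rate at which agents revise their strategies multiplies $\kappa$ by the same factor. We call $\kappa>0$ the *speed*.

Let $t_f$ be the first time at which $x=1-\delta$. The cumulative cost is

$$J=\frac{N^2}{2}\int_0^{t_f}u^2\,w(p,x)^2\,\mathrm dt,\qquad w(p,x)=px+(1-p)(1-x). \tag{2}$$

For $n$ agents, $N=n(n-1)$ on complete graphs and $N=nk$ on regular networks. We put $J=\infty$ if the target is never reached.

**Assumption 1.** Throughout, $0<x_0<1/2$ and $0<\delta<1/2$.

If instead $[x_0,1-\delta]$ lies on one side of $1/2$, one pure incentive minimizes $w$ along the whole way, and there is no switch to time.

### B. The time-invariant protocol

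Set $\vartheta=2N^2c/\kappa$ and

$$L=\ln\frac{(1-x_0)(1-\delta)}{x_0\delta},\quad \beta=1-x_0-\delta,\quad \alpha=\ln\frac{1-x_0}{\delta}-\beta,\quad \gamma=\ln\frac{1-\delta}{x_0}-\beta.$$

By Theorems 1 and 2 of [3], the optimal intensity for constant $p$ is $u=2c$. Its cost is $\vartheta Lj(p)$, where

$$L\,j(p)=\alpha p^2+2\beta p(1-p)+\gamma(1-p)^2. \tag{3}$$

Let $p^*$ minimize this strictly convex function on $[0,1]$, and write $j^*=j(p^*)$ and $J^*=\vartheta Lj^*$. Since $Lj'(0)=2(\beta-\gamma)$ and $Lj'(1)=2(\alpha-\beta)$, there are three regimes.

| Regime | Condition | Best constant preference |
|---|---|---|
| Mixed | $\beta<\min\{\alpha,\gamma\}$ | $0<p^*<1$ and $j'(p^*)=0$ |
| Critical | $\beta=\min\{\alpha,\gamma\}$ | $p^*\in\{0,1\}$ and $j'(p^*)=0$ |
| Pure | $\beta>\min\{\alpha,\gamma\}$ | $p^*\in\{0,1\}$ and $j'(p^*)\ne0$ |

### C. Optimal control problem with unknown speed

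A *schedule* is a pair of Borel functions $u(t)\ge0$ and $p(t)\in[0,1]$, with $u$ locally square integrable. The same schedule is used at every speed and is stopped at $t_f$. For $\rho\ge1$, the *guaranteed saving* is

$$\sigma(\rho)=\sup_{\text{schedules}}\ \inf_{\kappa\in[\kappa_0,\rho\kappa_0]}\Big(1-\frac{J}{J^*}\Big). \tag{4}$$

Both costs are evaluated at the true speed. We will see that $\sigma$ does not depend on $\kappa_0$.

**Remark 1.** Problem (4) also arises under full information. Suppose one law governs separate communities whose speeds fill $[\kappa_0,\rho\kappa_0]$, and each leaves the scheme on reaching the target. Any feedback from their states produces a single pair $(u(t),p(t))$, so the bounds on (4) apply to it.

## III. Optimality of the time-invariant protocol

### A. Elimination of the intensity

Define

$$a=\frac L\kappa,\qquad S(t)=\int_0^t(u-c)\,\mathrm dt',\qquad \xi(y)=\Big(1+\frac{1-x_0}{x_0}e^{-Ly}\Big)^{-1}.$$

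The solution of (1) is $x(t)=\xi(S(t)/a)$. Thus $t_f$ is the first time at which $S=a$, and

$$R(a):=\frac{J}{\vartheta L}=\frac1a\int_0^{t_f}\frac{u^2}{4c}\,w(p,x)^2\,\mathrm dt .$$

Let $\tau(s)$ be the first time at which $S=s>0$. The *profile* of the schedule is $q(s)=p(\tau(s))$, with $q(s)=p^*$ at levels never reached. It does not depend on $a$.

**Lemma 1.** *Every schedule satisfies*

$$R(a)\ge r_q(a):=\int_0^1w\big(q(ay),\xi(y)\big)^2\,\mathrm dy, \tag{5}$$

*with equality if and only if $u=2c$ almost everywhere on $[0,t_f]$. If $S(t)\le-a$ for some $t<t_f$, then $R(a)\ge r_q(a)+r_-$, where $r_-=\int_{-1}^0\xi(y)^2\,\mathrm dy>0$.*

**Proof.** We may assume $t_f<\infty$. The running maximum $\bar S(t)=\max_{t'\le t}S(t')$ is absolutely continuous. At almost every $t$ with $\bar S'(t)>0$, we have $\bar S(t)=S(t)$, $t=\tau(\bar S(t))$ and $\bar S'=u-c$. Since $u^2/(4c)\ge u-c$, almost everywhere

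$$\frac{u^2}{4c}\,w(p,x)^2\ge w\big(q(\bar S),\xi(\bar S/a)\big)^2\,\bar S'.$$

Integration gives (5).

Because $w>0$, equality forces $u=2c$ where $\bar S'>0$ and $u=0$ where $\bar S'=0$. Then $(\bar S-S)'=c\,\mathbf 1_{\{u=0\}}$. As $\bar S-S$ vanishes at $0$ and at $t_f$, the set $\{u=0\}$ is null. The converse is immediate.

In the last case there is a time interval on which $S$ goes from $-a$ to $0$ without exceeding $0$. There $\bar S$ is constant, so this interval contributed nothing to (5). On it $w\ge x$, and hence $u^2w^2/(4c)\ge\xi(S/a)^2S'$. This adds $r_-$. ∎

Every Borel profile is realized by $u=2c$ and $p(t)=q(ct)$. Rescaling $s$ therefore gives

$$\sigma(\rho)=1-\frac{V(\rho)}{j^*},\qquad V(\rho)=\inf_q\ \sup_{1\le a\le\rho}r_q(a), \tag{6}$$

and $[1,\rho]$ may be replaced by any interval with endpoint ratio $\rho$.

### B. Cost of departing from the fixed preference

Let $Y$ be uniform on $(0,1)$, and put

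$$T=-\ln Y,\qquad X=\xi(Y),\qquad Z=2X-1,\qquad g=w(p^*,X)\,Z.$$

Then $T$ is a standard exponential variable, $|g|\le|Z|\le1$, and $j(p)=\mathbb E\,w(p,X)^2$. Define

$$A=\mathbb EZ^2=1-\frac{4\beta}L,\qquad B=-\mathbb E[gT],\qquad M(\mu)=\mathbb E[gY^\mu]\quad(\mu>-1). \tag{7}$$

Note that $2M(0)=j'(p^*)$. With $h(z)=q(e^z)-p^*$, expanding the square in (5) gives

$$\mathcal E_h(\theta):=r_q(e^\theta)-j^*=\mathbb E\big[2g\,h(\theta-T)+Z^2h(\theta-T)^2\big]. \tag{8}$$

Finally, let $y_0=L^{-1}\ln\frac{1-x_0}{x_0}\in(0,1)$ and $T_0=-\ln y_0$. Since $\xi(y_0)=1/2$,

$$g>0\ \text{ when }T<T_0,\qquad g<0\ \text{ when }T>T_0. \tag{9}$$

**Lemma 2.** *The function $M$ has a unique zero $\lambda>-1$, and $M(\mu)$ has the sign of $\mu-\lambda$. In the mixed and critical regimes, $\lambda=0$ and $B>0$. In the pure regime, $\lambda<0$ if $p^*=0$ and $\lambda>0$ if $p^*=1$.*

**Proof.** The derivative of $y_0^{-\mu}M(\mu)$ is $\mathbb E[g\,(Y/y_0)^\mu\ln(Y/y_0)]$, which is positive by (9). The function tends to $-\infty$ as $\mu\downarrow-1$, because $g$ has a negative limit at $Y=0$. It tends to $+\infty$ as $\mu\to\infty$. If $M(0)=0$, its derivative at $0$ equals $B$. The rest follows from $2M(0)=j'(p^*)$. ∎

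**Theorem 1.** *If a schedule satisfies $J\le J^*$ for every $\kappa>0$, then $u(t)=2c$ and $p(t)=p^*$ for almost every $t$.*

**Proof.** See Appendix B. ∎

Thus every other schedule is strictly more expensive at some speed. The constant preference assumed in [3] is forced if the institution wants to do as well at all speeds.

**Remark 2.** Alternating the two incentives is no substitute for mixing them. For $\Lambda=\ln\rho$, Fubini's theorem gives

$$\int_0^\Lambda r_q(e^\theta)\,\mathrm d\theta\ge\int_0^\Lambda\mathbb E\big[w(q(e^z),X)^2;\,T\le\Lambda-z\big]\,\mathrm dz\ge\int_0^\Lambda j(q(e^z))\,\mathrm dz-1.$$

So a schedule with $p(t)\in\{0,1\}$ has $\sup_aR(a)\ge\min\{j(0),j(1)\}-1/\ln\rho$. As $x_0=\delta\to0$ and $\rho\to\infty$, this bound tends to $2j^*$.

## IV. Comparison between time-dependent and time-invariant incentives

### A. A wide range of speeds

When the range of speeds is bounded, a strict saving at all of them is possible. The next theorem gives its size. In the mixed and critical regimes, set

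$$K=\frac{4\pi^2B^2}{A\,j^*}. \tag{10}$$

**Theorem 2.** *Fix $x_0$ and $\delta$ as in Assumption 1.*

1. *In the mixed regime, $\sigma(\rho)=(K+o(1))/\ln^2\rho$ as $\rho\to\infty$.*
2. *In the critical regime, $\sigma(\rho)=(K/4+o(1))/\ln^2\rho$ as $\rho\to\infty$.*
3. *In the pure regime, there is $C_0=C_0(x_0,\delta)>0$ such that, for all $\rho>1$,*
$$C_0\,\rho^{-|\lambda|}\le\sigma(\rho)\le\frac{|j'(p^*)|}{j^*\,(\rho^{|\lambda|}-1)}.$$

**Proof.** See Appendix C. ∎

In the mixed regime, the schedules that approach this bound keep $u=2c$. They lower the preference slowly through $p^*$, along a tangent curve in $\ln t$. The same law holds when only the degree of the network is unknown.

**Corollary 1.** *In the mixed regime, let $\omega$ be known and let the degree range over $\{3,\dots,k_{\max}\}$. The guaranteed saving in model (1) is $(K+o(1))/\ln^2k_{\max}$ as $k_{\max}\to\infty$.*

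**Proof.** The speeds lie in an interval with $\ln\rho\sim\ln k_{\max}$, so this saving is attainable. Conversely, write $r_q(a)=a^{-1}\int_0^aw(q(s),\xi(s/a))^2\,\mathrm ds$. Since $\xi'\le L/4$, differentiation shows that $r_q(e^\theta)$ is $(1+L)$-Lipschitz in $\theta$ for every $q$. The degrees $k\ge\ln^3k_{\max}$ give values of $\ln a$ with gaps $O(\ln^{-3}k_{\max})$, and these span an interval of length $(1-o(1))\ln k_{\max}$. Apply Lemma 1 and Theorem 2(1) on that interval. ∎

### B. An arbitrary range of speeds

For a known speed, (5) is minimized by switching from reward to punishment at $x=1/2$, which is the rule of [6]. Hence

$$L\,V(1)=\int_{x_0}^{1-\delta}\frac{\min\{x,1-x\}^2}{x(1-x)}\,\mathrm dx<2\ln2-1. \tag{11}$$

For general $\rho$, we replace the switch by a staircase. Given $v\in[0,y_0]$, define

$$q_0=0,\qquad q_{i+1}=\min\Big\{1,\ \frac12+\frac{q_i^2-v}{2y_0}\Big\}. \tag{12}$$

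Let $q^v(s)=1$ for $s\le y_0$ and $q^v(s)=0$ for $s>\rho$. For the remaining $s$, let $q^v(s)=q_i$ when $y_0^{i+1}\rho<s\le y_0^i\rho$.

**Theorem 3.** *For every $\rho\ge1$, the equation $\int_{y_0}^1q^v(s)^2\,\mathrm ds=v$ has a unique solution $v=v(\rho)\in[0,y_0]$, and the following statements hold.*

1. *Every schedule has $J/\vartheta\ge Lv-4\ln2$ at some speed in $[\kappa_0,\rho\kappa_0]$.*
2. *The schedule $u=2c$, $p(t)=q^v(c\rho\kappa_0t/L)$ has $J/\vartheta\le Lv+4\ln2$ at all these speeds.*
3. *If $\rho\le1/y_0$, then $Lv=\dfrac{\sqrt\rho-1}{\sqrt\rho+1}\,\ln\dfrac{1-x_0}{x_0}$.*

**Proof.** The numbers $q_i$ are nondecreasing in $i$. They are continuous and nonincreasing in $v$, and they all vanish at $v=y_0$. This gives existence and uniqueness. Write $q=q^v$ for the resulting nonincreasing profile.

Replacing $\xi$ by $\mathbf 1_{\{y>y_0\}}$ in (5) gives, for any profile $\tilde q$,

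$$r^0_{\tilde q}(a)=\frac1a\Big[\int_0^{y_0a}(1-\tilde q)^2\,\mathrm ds+\int_{y_0a}^a\tilde q^2\,\mathrm ds\Big].$$

Since $w^2$ is 2-Lipschitz in $x$,

$$|r_{\tilde q}-r^0_{\tilde q}|\le4\int_0^\infty\frac{\mathrm dy}{1+e^{Ly}}=\frac{4\ln2}L.$$

By Lemma 1, the first two statements follow once we show that $q$ is minimax for $r^0$ on $[1,\rho]$, with value $v$.

For $1<a\le\rho$, monotonicity gives $v\ge(1-y_0)q(a)^2$. So the truncation in (12) has no effect in passing from $q(a)$ to $q(y_0a)$. Therefore, almost everywhere,

$$\frac{\mathrm d}{\mathrm da}\big(a\,r_q^0(a)\big)=y_0\big(1-2q(y_0a)\big)+q(a)^2=v.$$

Since $r_q^0(1)=v$, we get $r_q^0=v$ on $[1,\rho]$.

Next let $F(s)=\prod_{i\ge1}q(y_0^is)$. This function is nonincreasing and left continuous. It equals $1$ on $(0,1]$, vanishes beyond $\rho$, and satisfies $F(s/y_0)=q(s)F(s)$. Hence $F(s)=\int_{[s,\infty)}a^{-1}\,\Pi(\mathrm da)$ for a finite nonzero measure $\Pi$ on $[1,\rho]$. By Fubini's theorem,

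$$\int r^0_{\tilde q}\,\mathrm d\Pi=\int_0^\rho F\big[(1-\tilde q)^2q+\tilde q^2(1-q)\big]\mathrm ds=\int_0^\rho F\big[(\tilde q-q)^2+q(1-q)\big]\mathrm ds.$$

This is smallest at $\tilde q=q$. Thus every $\tilde q$ has $r^0_{\tilde q}(a)\ge v$ for some $a\in[1,\rho]$.

If $\rho\le1/y_0$, the defining equations read $v=y_0(1-2q_1)=y_0(\rho-1)q_1^2$. So $q_1=1/(1+\sqrt\rho)$, which gives the last statement. ∎

In particular, the bounded cost (11) requires exact timing. For any fixed $\rho>1$, the worst-case value of $J/\vartheta$ of the best schedule again grows like $\ln(1/\delta)$ as $x_0=\delta\to0$.

### C. Protocols with surveys

We now allow some feedback. A *survey* at time $t$ returns a number within $\varepsilon$ of $x(t)$. A protocol with $m$ surveys starts with a schedule and a first survey time. After each report, it chooses a continuation and the next survey time as deterministic functions of the reports so far. It makes at most $m$ surveys. Define $\sigma_m(\rho)$ as in (4), with the infimum also taken over all admissible reports.

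**Theorem 4.** *In the mixed regime, fix $m\ge0$ and $0<\varepsilon<(1-2x_0)/4$. Then, as $\rho\to\infty$,*

$$\sigma_m(\rho)=\frac{(m+1)^2K+o(1)}{\ln^2\rho}.$$

**Proof.** See Appendix D. ∎

The leading term does not depend on $\varepsilon$, although one exact observation would reveal $\kappa$. The protocol of [3] therefore remains asymptotically minimax against any fixed number of such surveys.

### D. Finite networks

The $\ln^{-2}\rho$ law does not depend on the pair approximation. Take a finite connected regular graph and a constant intensity $u>0$. At rate $\kappa$, each agent picks a uniformly random neighbor and copies it with probability $1/(1+e^{-\omega\Delta})$, where $\Delta$ is the neighbor's accumulated payoff minus its own. Start with $0<x<1-\delta$, and let $t_f$ be the first time at which $x\ge1-\delta$ or $x=0$.

By regularity, $p$ cancels from all payoff differences. Using the process with $\kappa=1$, define the law of a pair $(X,T)$ by

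$$\mathbb E\,\Phi(X,T)=\frac1{\mathbb Et_f}\,\mathbb E\int_0^{t_f}\Phi\big(x(t),-\ln t\big)\,\mathrm dt .$$

**Theorem 5.** *Suppose that the expectation of (2) for this process has a unique best constant preference $p^*$, and that $0<p^*<1$. Keep $u$ fixed. The largest relative saving in expected cost that a function $p(t)$ can guarantee for $\kappa\in[\kappa_0,\rho\kappa_0]$ is $(K+o(1))/\ln^2\rho$. Here $K\ge0$ is given by (10), with $A=\mathbb EZ^2$, $B=-\mathbb E[gT]$ and $j^*=\mathbb E\,w(p^*,X)^2$ computed from this pair.*

**Proof.** Changing $\kappa$ only rescales time. So the ratio of expected costs is $1+\mathcal E_h(-\ln\kappa)/j^*$, where $h(z)=p(e^z)-p^*$ and $\mathcal E_h$ is the expectation in (8). The hypotheses give $A>0$ and $\mathbb Eg=0$. The chain is finite and absorbing, so $t_f$ has an exponential tail and $\mathbb E|T|^3<\infty$. The proof of Theorem 2(1) uses only these properties of $(X,T)$. ∎

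## V. Numerical results

For $x_0=\delta$ we have $y_0=p^*=1/2$ and $j^*=1/4$. By Theorem 3, the best worst-case ratio $J/J^*$ tends to $4v(\rho)$ as $\delta\to0$. For $\rho=2^i$, the number $v$ solves $q_i^2=2v$, with $q_i$ given by (12). This yields the following rounded values.

| $\rho$ | 1 | 2 | 4 | 16 | 64 | 1024 |
|---|---|---|---|---|---|---|
| $4v(\rho)$ | 0 | 0.34 | 0.52 | 0.70 | 0.79 | 0.88 |

For $\rho=16$, the staircase takes the values $1$, $0.59$, $0.51$, $0.43$, $0.33$, $0$, with changes at $s=1/2,1,2,4,8$. In the limit it saves about 30% at every speed in the range.

For $x_0=\delta=0.1$, a case used in [3], we obtain $A\approx0.272$, $B\approx0.221$ and $K\approx28$. Equation (11) gives $\sigma(\rho)\le\sigma(1)\approx0.66$, so the expansion in Theorem 2 can be accurate only for very large $\rho$.

## VI. Discussion and conclusion

We have measured how far the optimally combined incentive of [3] can be improved by scheduling. If nothing is known about the speed, it cannot be improved at one speed without a loss at another. If the speed is known within a factor $\rho$, a saving is always available. The saving decays as $\ln^{-2}\rho$ in the mixed and critical regimes and as a power of $\rho$ in the pure regime. In problem (4), the whole saving can be obtained by varying the preference while keeping $u=2c$.

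Theorems 1–4 concern model (1) with known $c$, $x_0$ and $\delta$, and Theorem 5 holds the intensity fixed. We have not determined the leading constant in the pure regime, the value of randomly timed surveys, or the effect of varying the intensity in the stochastic process.

## Appendix

Throughout, $\Lambda=\ln\rho$, and $C$ denotes constants independent of $\Lambda$.

### A. Averaging over speeds

For an integrable weight $f\ge0$, put

$$G(z)=\mathbb E[g\,f(z+T)],\qquad D(z)=\mathbb E[Z^2f(z+T)],\qquad Q=G^2/D.$$

Where $D=0$ we also have $G=0$, and we set $Q=G/D=0$. By (8) and Fubini's theorem,

$$\int f\,\mathcal E_h\,\mathrm d\theta=\int(2hG+h^2D)\,\mathrm dz=\int D\,(h+G/D)^2\,\mathrm dz-\int Q\,\mathrm dz. \tag{13}$$

**Lemma 3.** *Let $(X,T)$ be any pair with $X\in[0,1]$, $\mathbb Eg=0$, $A>0$ and $\mathbb E|T|^3<\infty$. Take the probability density $f(\theta)=(2/\Lambda)\sin^2(\pi\theta/\Lambda)$ on $[0,\Lambda]$. As $\Lambda\to\infty$, the following statements hold.*

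1. *Everywhere $|G|\le C\Lambda^{-2}$ and $Q\le C\Lambda^{-3}$. Moreover, $\int_{\mathbb R\setminus[0,\Lambda]}Q\le C\Lambda^{-3}$.*
2. *If $z/\Lambda\to\zeta\in(0,1)$, then $\Lambda D(z)\to2A\sin^2\pi\zeta$ and $\Lambda^3Q(z)\to(8\pi^2B^2/A)\cos^2\pi\zeta$.*
3. *$\Lambda^2\int Q\to4\pi^2B^2/A$.*

**Proof.** Since $\mathbb Eg=0$, we have $G(z)=\mathbb E[g\,(f(z+T)-f(z))]$. Together with $|f'|\le2\pi\Lambda^{-2}$, this bounds $G$. By dominated convergence, $\Lambda^2G(z)\to-4\pi B\sin\pi\zeta\cos\pi\zeta$, and $\Lambda D(z)$ has the stated limit. This proves (2).

The function $\phi=\sqrt f$ is Lipschitz on $\mathbb R$ with constant $\sqrt2\pi\Lambda^{-3/2}$. Hence

$$\|\phi(z+T)-\phi(z)\|_2\le\eta:=\sqrt2\pi\Lambda^{-3/2}\|T\|_2.$$

Suppose first that $\phi(z)\ge2\eta/\sqrt A$. Then $\sqrt D\ge\sqrt A\,\phi(z)-\eta\ge\sqrt A\,\phi(z)/2$ and $|G|\le2\phi(z)\eta+\eta^2\le3\phi(z)\eta$. So $Q\le36\eta^2/A$.

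For every $z$, the Cauchy–Schwarz inequality gives $Q\le\mathbb E\,\phi(z+T)^2$. If $\phi(z)<2\eta/\sqrt A$, this is at most $(\phi(z)+\eta)^2\le9\eta^2/A$.

At distance $s$ from $[0,\Lambda]$, the same inequality gives $Q\le2\pi^2\Lambda^{-3}\,\mathbb E(|T|-s)_+^2$. Integrating over $s$ completes (1). Statement (3) follows from (1) and (2) by bounded convergence. ∎

### B. Proof of Theorem 1

By Lemma 1, $\mathcal E_h\le0$ on $\mathbb R$. We first show that $h=0$ almost everywhere.

Suppose $M(0)=0$. Translate the weight of Lemma 3 to $[-\Lambda/2,\Lambda/2]$. By (13),

$$\int\Lambda D\,(h+G/D)^2\le\Lambda\int Q\to0.$$

At each fixed $z$ we have $\Lambda D\to2A$ and $G/D\to0$. Fatou's lemma gives $\int h^2=0$.

Suppose $M(0)\ne0$. Then $p^*\in\{0,1\}$ and $hM(0)\ge0$. For $f(\theta)=e^{-\eta|\theta|}$ with $0<\eta<1$,

$$|G/f-M(0)|\le\mathbb E(e^{\eta T}-1)=\frac\eta{1-\eta}.$$

So $hG\ge0$ when $\eta$ is small. Since $D>0$, (13) again forces $h=0$ almost everywhere.

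Thus $r_q\equiv j^*$, and (5) is an equality for every $a$. Lemma 1 gives $u=2c$ almost everywhere, and then $p(t)=q(ct)=p^*$ almost everywhere. ∎

### C. Proof of Theorem 2

By (6) and (8), $j^*\sigma(\rho)=-\inf_h\sup_{0\le\theta\le\Lambda}\mathcal E_h(\theta)$, where $p^*+h$ takes values in $[0,1]$.

*1) Construction in the mixed and critical regimes.* Let $H$ be a compactly supported $C^2$ function, and put $h(z)=\Lambda^{-1}H(z/\Lambda)$. Taylor's formula and $\mathbb Eg=0$ give, uniformly in $\zeta$,

$$\mathcal E_h(\Lambda\zeta)=\Lambda^{-2}\big[2BH'(\zeta)+AH(\zeta)^2\big]+O(\Lambda^{-3}).$$

On $[0,1]$ choose

$$H(\zeta)=\frac{2B\nu}A\tan\big(\nu(\zeta_0-\zeta)\big). \tag{14}$$

The bracket then equals $-4B^2\nu^2/A$ on $[0,1]$.

In the mixed regime, take $\zeta_0=1/2$ and any $\nu\in(0,\pi)$. In the critical regime, take any $\nu\in(0,\pi/2)$. If $p^*=0$, take $\zeta_0$ slightly above $1$ and extend $H$ to be nonnegative. If $p^*=1$, take $\zeta_0$ slightly below $0$ and extend $H$ to be nonpositive.

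In each case $p^*+h\in[0,1]$ for large $\Lambda$. Letting $\nu$ increase to its limit shows that $\liminf\Lambda^2\sigma$ is at least $K$ and $K/4$, respectively.

*2) Converse in the mixed regime.* With the weight of Lemma 3, (13) gives $\sup\mathcal E_h\ge-\int Q$ for every $h$. Hence $\limsup\Lambda^2\sigma\le K$.

*3) Converse in the critical regime.* Let $f,G,D,Q$ be as in Lemma 3 for the interval $[0,2\Lambda]$, so that $f=\Lambda^{-1}\sin^2(\pi\theta/(2\Lambda))$. Let $\hat f$ be the restriction of $f$ to $[0,\Lambda]$ if $p^*=0$, and to $[\Lambda,2\Lambda]$ if $p^*=1$. Let $\hat G$ and $\hat D$ correspond to $\hat f$.

The weight $\hat f$ has mass $1/2$, and the integral of $Q$ over either half of $[0,2\Lambda]$ is $(1+o(1))\pi^2B^2/(2A\Lambda^2)$. It suffices to prove, uniformly in admissible $h$, that

$$\int(2h\hat G+h^2\hat D)\,\mathrm dz\ge-(1+o(1))\frac{\pi^2B^2}{2A\Lambda^2}. \tag{15}$$

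Let $p^*=0$, so that $h\ge0$. For $z>\Lambda-T_0$, (9) gives $\hat G\ge0$, and the integrand is nonnegative. For $z\le\Lambda-T_0$, (9) gives $\hat G\ge G$, and the integrand is at least $-QD/\hat D$. In this range, for $\Lambda\ge2T_0$,

$$D-\hat D\le\frac{e^{z-\Lambda}}\Lambda,\qquad \hat D\ge\frac{e^{z-\Lambda}}{2\Lambda}\,\inf_{s\ge0}\int_s^{s+T_0}\big(2\xi(e^{-t})-1\big)^2\,\mathrm dt.$$

The second bound keeps only the event $\Lambda-T_0\le z+T\le\Lambda$. The infimum is positive, because the integral is positive and continuous in $s$ and has a positive limit as $s\to\infty$. Thus $D/\hat D$ is bounded. It tends to $1$ when $z/\Lambda$ tends to a point of $(0,1)$. Lemma 3 and bounded convergence give (15).

Let $p^*=1$, so that $h\le0$. For $z\ge\Lambda$ we have $\hat G=G$ and $\hat D=D$, so the integrand is at least $-Q$. For $z\le\Lambda-T_0$, (9) gives $\hat G\le0$, and the integrand is nonnegative. For $\Lambda-T_0<z<\Lambda$ and $\Lambda\ge4T_0$,

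$$\hat G\le G\le C\Lambda^{-2},\qquad \hat D\ge\frac1{2\Lambda}\,\mathbb E[Z^2;\,T_0\le T\le2T_0].$$

This last range contributes at least $-C\Lambda^{-3}$, and (15) follows.

*4) Converse in the pure regime.* Put $\Gamma(t)=\mathbb E[gY^\lambda;\,T\le t]$. Since $M(\lambda)=0$, also $\Gamma(t)=-\mathbb E[gY^\lambda;\,T>t]$. By (9), $\Gamma\ge0$. It vanishes for $t\le0$, and Fubini's theorem gives

$$\int_0^\infty e^{\lambda t}\Gamma(t)\,\mathrm dt=-\frac{M(0)}\lambda=\Big|\frac{M(0)}\lambda\Big|.$$

For the weight $f(\theta)=e^{-\lambda\theta}$ on $[0,\Lambda]$, we have

$$G(z)=e^{-\lambda z}\big[\Gamma(\Lambda-z)-\Gamma(-z)\big].$$

If $\lambda<0$, then $0\le h\le1$, and (13) is at least $-2|M(0)/\lambda|$. If $\lambda>0$, then $-1\le h\le0$, and (13) is at least $-2\rho^{-\lambda}|M(0)/\lambda|$. Dividing by $\int f=(1-\rho^{-\lambda})/\lambda$ gives, in both cases,

$$\sup\mathcal E_h\ge-\frac{2|M(0)|}{\rho^{|\lambda|}-1}.$$

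This is the stated upper bound on $\sigma$.

*5) Construction for $\lambda<0$.* Here $p^*=0$ and $M(0)>0$. Choose $d\in(1,2]$ with $d^2\lambda>-1$. Put $\mu=d\lambda$, so that $M(\mu)<0$. On $(0,\rho]$ define

$$\psi(s)=\eta\,(s^\lambda+s^\mu-\rho^\lambda)\ge0,\qquad q=\min\{1,\psi\}.$$

Both $q^2$ and $\psi-q$ are at most $\psi^d$. For $1\le a\le\rho$ we have $\psi(aY)\le2\eta a^\lambda Y^\mu$. Therefore

$$r_q(a)-j^*\le2\mathbb E[g\,\psi(aY)]+3\mathbb E\,\psi(aY)^d\le a^\mu\Big[2\eta M(\mu)+\frac{3(2\eta)^d}{1+d\mu}\Big]-2\eta M(0)\rho^\lambda.$$

The bracket is negative for a small $\eta>0$ that does not depend on $\rho$.

*6) Construction for $\lambda>0$.* Here $p^*=1$ and $M(0)<0$. We work on $1/\rho\le a\le1$. Put $\eta=M(2\lambda)/2\in(0,1/2]$ and $\chi=(|M(0)|/(2\rho))^\lambda$. On $(0,1]$ define

$$\psi(s)=\eta\,(s^\lambda+s^{2\lambda}-\chi),\qquad q=1-\psi_+\in[0,1].$$

Then

$$-2\mathbb E[g\,\psi(aY)]=-4\eta^2a^{2\lambda}-2\eta\chi|M(0)|,\qquad \psi_+(aY)^2\le4\eta^2a^{2\lambda}.$$

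The difference $\psi_+(aY)-\psi(aY)$ is at most $\eta\chi$, and it vanishes unless $Y<|M(0)|/2$. Substituting in (8) gives $r_q(a)-j^*\le-\eta\chi|M(0)|$, which is a negative constant times $\rho^{-\lambda}$. ∎

### D. Proof of Theorem 4

*1) Upper bound on the saving.* Let each report be $x(t)$ rounded to the nearest point of $x_0+2\varepsilon\mathbb Z$, with ties rounded up. It suffices to consider protocols with $R\le j^*$ on $[1,\rho]$. For bookkeeping, let each run continue beyond $t_f$ without charge. Lengths of intervals below are measured in $\ln a$.

Given the earlier reports, the next survey time $t$ and the value $S(t)$ are fixed. The next report is therefore monotone in $a$ and takes boundedly many values. So $[1,\rho]$ splits into at most $C_1=C_1(m,\varepsilon)$ intervals, on each of which the protocol follows one schedule.

Call $a$ *deep* if its run has $S(t)\le-a$ for some $t<t_f$. An interval of deep values of length $\ell$ contains a closed interval of length $\ell/(2C_1)$ with one schedule. By Lemma 1, on that interval

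$$\sup R\ge V(e^{\ell/(2C_1)})+r_-.$$

Theorem 2 shows that $V(\rho')\to j^*$ as $\rho'\to\infty$. Hence $\ell\le\ell_0$ for a constant $\ell_0$ that depends on neither $\rho$ nor the protocol.

Call the schedule obtained when every report equals $x_0$ the *default schedule*. Let $t_i$ be its survey times, and put $s_i=S(t_i)$. Choose $\eta\in(0,1)$ such that $|\xi(y)-x_0|<\varepsilon$ for $|y|\le\eta$. Delete the intervals $[\,|s_i|,|s_i|/\eta\,]$ from $[1,\rho]$. At most $m+1$ intervals remain, and one of them, $I$, has length at least $\Lambda/(m+1)-\ln(1/\eta)$.

For each $i$, either $|s_i|<\eta a$ throughout $I$ or $|s_i|>a$ throughout $I$. If the first alternative holds for all $i$, every $a\in I$ follows the default schedule.

Otherwise, let $i$ be the first index with the second alternative. Every $a\in I$ follows the default schedule up to $t_i$. Those with $a\le\bar S(t_i)$ finish by that time. The others have $s_i<a$, hence $s_i<-a$, so they form an interval of deep values.

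In both cases, the protocol has the cost of one schedule on an interval of length at least $\Lambda/(m+1)-C$. Theorem 2(1) gives $\limsup\Lambda^2\sigma_m\le(m+1)^2K$.

*2) Construction.* Since $x_0+2\varepsilon<1/2$, there are $0<y_2<y_1<y_0$ with $\xi(y_1)-\xi(y_2)=2\varepsilon$. Call a report *high* if it exceeds $\xi(y_2)+\varepsilon$, and *low* otherwise. At level $S=s$, a high report implies $a<s/y_2$, and a low report implies $a\ge s/y_1$.

Now put $\ell=\Lambda/(m+1)$ and $s_i=e^{i\ell}$, and fix $\nu\in(0,\pi)$. For $0\le i\le m$, let $q^{(i)}$ be the profile built from (14) for the range $[s_i,s_{i+1}/y_2]$. Then $|q^{(i)}-p^*|\le C/\ell$ everywhere, and on that range

$$r_{q^{(i)}}\le j^*-\frac{4B^2\nu^2/A-o(1)}{\ell^2}. \tag{16}$$

Use $u=2c$ and start with $q^{(0)}$. Survey at the levels $s_1,\dots,s_m$ until a report is high. After a high report, keep the current profile to the end. After a low report at $s_i$, use pure reward on $[s_i,s_iy_0/y_1]$ and then follow $q^{(i)}$. For large $\ell$, this interval ends before $s_{i+1}$.

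Suppose a run receives exactly $i$ low reports before it finishes. Then $s_i\le a\le s_{i+1}/y_2$. If $i=0$, its normalized cost is $r_{q^{(0)}}(a)$.

If $i\ge1$, then $a\ge s_i/y_1$, and the run agrees with $q^{(i)}$ above the level $s_iy_0/y_1$. Below that level $x\le1/2$, so $w$ is nonincreasing in $p$. On $[0,s_i]$ the preference used is at least $q^{(i)}-2C/\ell$. The excess over the cost of $q^{(i)}$ there is thus at most $4Cs_i/(\ell a)$.

On $[s_i,s_iy_0/y_1]$ we have $x\le\xi(y_1s/s_i)$ and $w(q,x)^2-w(1,x)^2\ge(1-q)^2(1-2x)^2$. So pure reward saves at least

$$\frac{s_i}{a\,y_1}\Big(1-p^*-\frac C\ell\Big)^2\int_{y_1}^{y_0}\big(1-2\xi(y)\big)^2\,\mathrm dy.$$

For large $\ell$, this is larger than the earlier excess. Hence $R(a)\le r_{q^{(i)}}(a)$ in every run. Apply (16) and let $\nu\uparrow\pi$. ∎
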